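# The EM algorithm for Gaussian deconvolution: a saturation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous EM (Richardson–Lucy) algorithm, started from a constant, for convolution with a Gaussian of width $\sigma$ on a torus of any dimension. Let the solution $z$ be a positive, nonconstant density such that $z$ or $\ln z$ satisfies a Hölder source condition of some order. For exact data, we prove that the error after $k$ steps is $\exp(-(\rho/\sigma+o(1))\sqrt{\ln k})$ in every Lebesgue norm, where $\rho\in(0,\infty)$ is determined by complex zeros. Thus no such solution is recovered at a power rate. For data with $L^1$ noise level $\delta$ that are bounded above and away from zero, the discrepancy rule of Resmerita, Engl and Iusem stops after $\delta^{-1+o(1)}$ steps, with error $\exp(-(\rho/\sigma+o(1))\sqrt{\ln(1/\delta)})$. For worst-case noise, no stopping rule improves the exponent by more than a factor $\sqrt2$.

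## 1 Introduction

The multiplicative iteration

$$x_{k+1}=x_k\,A^*\Big(\frac{y}{Ax_k}\Big)\tag{1}$$

is a standard method for positive integral equations $Ax=y$. It is known as the Richardson–Lucy method in deblurring [6], [11] and as the EM algorithm in emission tomography [12]. Its monotonicity properties in function spaces were studied by Mülthei and Schorr [7]. Resmerita, Engl and Iusem [10] treated it as a regularization method. They introduced a discrepancy rule, bounded its stopping index by $O(1/\delta)$, and raised the question of convergence rates.

Later work includes $O(1/k)$ estimates for the objective function through mirror descent [1] and an analysis of measure solutions for finitely many data [9]. The survey [3] reviews the estimates of [10] and asks about other stopping rules. We know of no published rate or saturation theorem for the iterates (1) under source conditions.

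Related methods suggest what such a theorem might say. The Landweber iteration has error $O(k^{-\nu})$ if $z-x_0\in\mathcal R((A^*A)^\nu)$, for every $\nu>0$ [4]. The closest result is due to Burger, Resmerita and Benning [2, Proposition 4.1]. Their entropic Landweber method is also multiplicative, and has $L^1$ error $O(k^{-1/2})$ for densities with $1+\ln z\in\mathcal R(A^*)$.

We show that the EM analogues of both statements fail for periodic Gaussian blur with a constant initial guess, a problem which satisfies the assumptions of [10]. Moreover, they fail for *every* positive nonconstant solution satisfying either source condition. For example, let $\sigma=2$ and $z=1+\frac12\cos t$. The Landweber error is $\frac12(1-e^{-4})^k\cos t$, whereas for EM

$$\|x_k-z\|_1\asymp(\ln k)^{-1/2}\,(2+\sqrt3)^{-\frac12\sqrt{\ln k}}.\tag{2}$$

The explanation lies in the complex domain. The multipliers in (1) are entire functions, and each of their zeros is inherited by all later iterates. Fast convergence requires these zeros to be exactly the zeros of $z$. A source condition leaves $z$ with too few zeros for this to happen.

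Section 2 fixes the setting, and Section 3 factorizes the iterates. In Section 4 we express the rate for exact data through a radius of analyticity $\rho$. Section 5 proves that the source conditions force $\rho<\infty$. Section 6 treats noisy data and stopping rules.

## 2 Notation and assumptions

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^D$, $D\ge1$, carry normalized Lebesgue measure. Let $\Delta$ be the set of probability densities on $\mathbb T$, and write $\langle u,v\rangle=\int uv$. The operator $A=A^*$ is convolution with

$$a(t)=\sum_{n\in\mathbb Z^D}e^{-\sigma^2|n|^2/2}e^{in\cdot t}=\Big(\frac{\sqrt{2\pi}}{\sigma}\Big)^D\sum_{l\in\mathbb Z^D}e^{-|t+2\pi l|^2/(2\sigma^2)}.$$

It is injective. Put $m=\min a\in(0,1)$ and $M=\max a$, so that $m\le Au\le M$ for $u\in\Delta$.

All holomorphic functions below are periodic. Let $S_R=\{\zeta\in\mathbb C^D:|\operatorname{Im}\zeta|<R\}$ and $|F|_R=\sup_{S_R}|F|$. The second formula for $a$ shows that $Aw$ is entire and

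$$|Aw|_R\le Me^{R^2/(2\sigma^2)}\|w\|_1.\tag{3}$$

The functions satisfying some Hölder source condition form the set

$$\mathcal H=\bigcup_{\nu>0}\mathcal R((A^*A)^\nu)=\{u:\ |\hat u(n)|\le Ce^{-c|n|^2}\text{ for some }c,C>0\}.$$

Every $u\in\mathcal H$ is entire, with $\ln|u|_R\le C(1+R^2)$.

We use the following assumptions.

**(B1)** *The solution $z\in\Delta$ is nonconstant, positive on $\mathbb T$ and entire. The exact data are $y=Az$, and $x_0=1$.*

**(B2)** *Either $z\in\mathcal H$ or $\ln z\in\mathcal H$.*

**(B3)** *The data $y^\delta\in\Delta$ satisfy $\|y^\delta-y\|_1\le\delta\le1$ and $m_1\le y^\delta\le M_1$, with fixed $0<m_1\le m$ and $M_1\ge M$.*

Assumptions (B1) and (B3) hold throughout, and $\delta=0$ is allowed. Assumption (B2), which itself implies that $z$ is entire, is needed only in Sections 5 and 6. The letters $c,C$ denote positive constants independent of $k$, $\delta$ and $y^\delta$. We abbreviate

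$$N(k)=\sigma^{-1}\sqrt{\ln k}.$$

Let $d(u,v)=\int[u\ln(u/v)-u+v]$ be the Kullback–Leibler divergence. It is comparable to $\|u-v\|_2^2$ when $u,v$ take values in a fixed compact subset of $(0,\infty)$. For $u,v\in\Delta$,

$$\|u-v\|_1^2\le2d(u,v),\qquad d(Au,Av)\le(1-m)\,d(u,v).\tag{4}$$

The first inequality is Pinsker's. The second follows from joint convexity of $d$, since $a=m+(1-m)a'$ with $a'\in\Delta$. Finally, $z\ln^+(x/z)\le(x-z)^+$ gives, for $x\in\Delta$,

$$\int z\,|\ln(x/z)|\le d(z,x)+\|x-z\|_1.\tag{5}$$

## 3 A factorization of the EM iterates

The iteration with data $y^\delta$ reads

$$x_{k+1}=x_kq_k,\qquad q_k=A(y^\delta/y_k),\qquad y_k=Ax_k.$$

We usually suppress the superscript $\delta$, and mark exact-data quantities by a superscript $0$ when both kinds occur. Each $q_k$ is entire, and $m/M\le q_k\le M/m$ on $\mathbb T$. Set

$$d_k=d(z,x_k),\qquad J_k=d(z,x_k)+d(x_k,z)=\langle x_k-z,\ln(x_k/z)\rangle.$$

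Then $J_k\ge d_k$ and $J_k\ge\|x_k-z\|_1^2$. We need only the following results from [10], namely its inequalities (20), (21) and (38).

**Proposition 3.1** For exact data,

$$d(x_{k+1},x_k)\le d(y,y_k)-d(y,y_{k+1}),\qquad d(y,y_k)\le d_k-d_{k+1}.\tag{6}$$

For noisy data, with $\gamma=\max\{\ln(M_1/m),\ln(M/m_1)\}$,

$$d(y^\delta,y_k)-\gamma\delta\le d_k-d_{k+1}.\tag{7}$$

We remove the linear part of each multiplier, as in a Weierstrass product. With $\|v\|_y^2=\int v^2y$, define

$$e_k=1-\frac{y_k}{y},\quad\varepsilon_k=\|e_k\|_y,\quad w_k=\sum_{j<k}e_j,\quad G_k=\prod_{j<k}q_j\exp(-Ae_j),\quad\varphi_k=\ln\frac z{G_k}.$$

Thus

$$x_k=G_k\exp(Aw_k),\qquad\ln(x_k/z)=Aw_k-\varphi_k.\tag{8}$$

**Lemma 3.2** For $j\le k$, $R>0$ and real $v\in L^2$,

$$d_k+c\sum_{i=j}^{k-1}\varepsilon_i^2\le d_j+Ck\delta,\tag{9}$$

$$|q_k\exp(-Ae_k)-1|_R\le C_R(\varepsilon_k^2+\delta),\tag{10}$$

$$\|\varphi_k-\varphi_j\|_\infty\le C(d_j+k\delta),\tag{11}$$

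$$J_k\le2\varepsilon_k\|w_k-v\|_y+\|Av-\varphi_k\|_\infty^2.\tag{12}$$

The constants in (9) and (10) do not depend on $z$. If $k\delta\le1$, then $\|w_k\|_y\le C\sqrt k$ and $\|\ln x_k\|_1\le C$.

**Proof:** Since $\|y^\delta-y\|_2^2\le C\delta$, we have

$$\varepsilon_k^2\le C\big(d(y^\delta,y_k)+\delta\big).\tag{13}$$

Summing (7) gives (9). The identity

$$\frac{y^\delta}{y_k}=1+e_k+\frac{(y-y_k)^2}{y\,y_k}+\frac{y^\delta-y}{y_k}$$

and (3) give $|q_k-1-Ae_k|_R\le C_R(\varepsilon_k^2+\delta)$. Also $|Ae_k|_R\le C_R\varepsilon_k$, and $\varepsilon_k$ is bounded. This proves (10). On $\mathbb T$ the factors in (10) are bounded away from zero, so (11) follows by taking logarithms and using (9).

By (8),

$$J_k=\langle y_k-y,w_k-v\rangle+\langle x_k-z,Av-\varphi_k\rangle\le\varepsilon_k\|w_k-v\|_y+\sqrt{J_k}\,\|Av-\varphi_k\|_\infty,$$

which implies (12). The last two bounds follow from (9), the Cauchy–Schwarz inequality and (5). □

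For exact data, (9) and (10) show that the product

$$G=\prod_{j\ge0}q_j^0\exp(-Ae_j^0)$$

converges absolutely and uniformly on every $S_R$. It is entire and positive on $\mathbb T$. Its zeros are those of the multipliers $q_j^0$, counted with multiplicity. Define

$$\varphi=\ln(z/G),\qquad\rho=\sup\{R:\varphi\text{ extends holomorphically to }S_R\}\in(0,\infty].\tag{14}$$

Equivalently, $S_\rho$ is the largest tube in which $z$ and $G$ have the same zeros with the same multiplicities.

**Lemma 3.3** For exact data, $d_k\to0$, and $x_k\ne z$ for every $k$.

**Proof:** By (6), the sequence $d(y,y_k)$ is nonincreasing and summable, so $k\varepsilon_k^2\to0$. Hence (12) gives $\limsup J_k\le\|Av-\varphi\|_\infty^2$ for every $v$. The range of $A$ contains all trigonometric polynomials, so $J_k\to0$.

If $x_{k+1}=z$, then (6) and (4) give $d_k\le d(y,y_k)\le(1-m)d_k$, whence $x_k=z$. Since $x_0\ne z$, this never happens. □

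To treat exact and noisy data together, we consider arbitrary sequences of triples $(k,\delta,y^\delta)$ such that

$$k\to\infty,\qquad k\delta\to0.\tag{15}$$

**Lemma 3.4** Along any sequence (15), the following hold.

i) For each $\alpha\in(0,1)$ there is $j_0$ such that, eventually, $d_j\le2\alpha$ for $j_0\le j\le k$.

ii) $G_k\to G$ uniformly on every $S_R$.

iii) Let $0<r<\rho$. Eventually, for every $L\ge1$ there is a real function $v_L$ with

$$\|Av_L-\varphi_k\|_\infty\le C_r(e^{-rL}+\delta),\qquad\|v_L\|_y\le C_re^{\sigma^2L^2/2}.$$

**Proof:** For fixed $j$ and $R$, induction and (3) show that $|x_j-x_j^0|_R$ and $|G_j-G_j^0|_R$ are $O(\delta)$. Choose $j_0$ with $d_{j_0}^0<\alpha$. Then (9) gives i).

By (9) and (10), we can write $G_k=G_{j_0}H$ and $G=G_{j_0}^0H^0$, where eventually

$$|H-1|_R+|H^0-1|_R\le C_R\alpha.$$

As $\alpha$ is arbitrary, ii) follows.

For iii), take $r<R<\rho$ and choose $\alpha$ with $C_R\alpha\le1/2$. Then

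$$\varphi_k=(\varphi+\ln H^0-\ln H)+\ln(G_{j_0}^0/G_{j_0}).$$

The last term is $O(\delta)$ on $\mathbb T$. The bracket is holomorphic and uniformly bounded on $S_R$, so its Fourier coefficients are $O(e^{-R|n|})$. Let $Av_L$ be its Fourier sum over $|n|\le L$. □

## 4 The rate of the EM algorithm for exact data

The upper bound adapts the dual energy argument of [2, Proposition 4.1]. Here the function to be approximated from the range of $A^*$ is $\varphi_k$ rather than $\ln z$.

**Proposition 4.1** Along any sequence (15), eventually and for all real $v\in L^2$,

$$d_k\le C\Big(\|Av-\varphi_k\|_\infty^2+\frac{1+\|v\|_y^2}{k}+k\delta\Big).\tag{16}$$

If also $\delta\le k^{-1-\theta}$ for a fixed $\theta>0$, then $d_k=O(e^{-2rN(k)})$ for every $0<r<\rho$.

**Proof:** By (8),

$$\|w_{j+1}-v\|_y^2-\|w_j-v\|_y^2=-2J_j+2\langle\varphi_j-Av,z-x_j\rangle+\varepsilon_j^2.\tag{17}$$

Apply Lemma 3.4 i) with a small fixed $\alpha$, and let $j_0\le j<k$. Since $\|y_j-y\|_\infty\le M\sqrt{2d_j}$, we may assume $y_j\le\frac54y$. Then (4) gives

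$$J_j\ge\int(y_j-y)\ln\frac{y_j}{y}\ge\int\frac{(y_j-y)^2}{\max(y,y_j)}\ge\frac45\varepsilon_j^2.$$

By (11) and $d_j\le\sqrt{2\alpha J_j}$, we may also assume

$$\|\varphi_j-Av\|_\infty\le\tfrac18\sqrt{J_j}+E,\qquad E:=\|Av-\varphi_k\|_\infty+Ck\delta.$$

The right side of (17) is therefore at most

$$-\tfrac12J_j+2E\sqrt{J_j}\le-\tfrac14J_j+4E^2.$$

Sum over $j_0\le j<k$ and use $J_j\ge d_j\ge d_k-Ck\delta$. This yields (16).

For the last assertion, insert $v_L$ with $L=(1-s)N(k)$, where $s>0$ is arbitrarily small. All terms other than $e^{-2rL}$ are bounded by negative powers of $k$, and these are negligible. □

The lower bound uses an overconvergence argument of the type introduced by Ostrowski for power series.

**Proposition 4.2** Consider a sequence of indices $k\to\infty$ and densities $x=F\exp(Aw)$, with $w$ real. Suppose that the functions $F$ are entire and tend to $G$ on every $S_R$ uniformly, and that $\|w\|_1\le C\sqrt k$ and $\|\ln x\|_1\le C$. Write $N=N(k)$. Then:

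i) $\liminf N^{-1}\ln\|x-z\|_1\ge-\rho$.

ii) If $d(z,x)=O(e^{-2rN})$ for some $r>0$, then $\|x-z\|_\infty\le e^{-(r-o(1))N}$.

**Proof:** Put $u=\ln(x/z)=Aw-\ln(z/F)$. On a sufficiently thin tube $S_{r_0}$, the functions $\ln(z/F)$ are eventually holomorphic and uniformly bounded. Since $\sqrt k=e^{\sigma^2N^2/2}$,

$$|\hat u(n)|\le Ce^{\sigma^2(N^2-|n|^2)/2}+Ce^{-r_0|n|}.$$

Use this when $|n|$ exceeds a large multiple of $N$, and use $|\hat u(n)|\le\|u\|_1$ otherwise. For every $B>0$ we obtain

$$\|u\|_\infty+\|\nabla u\|_\infty\le C_B\big(N^{D+1}\|u\|_1+e^{-BN}\big).\tag{18}$$

Together with (4) and (5), this proves ii).

Suppose that i) fails. Then $\|x-z\|_1\le e^{-BN}$ along a subsequence, for some $B>\rho$. By (18), $u$ has Lipschitz constant $O(N^{D+1})$. If $|u|\ge1$ somewhere, then $|u|\ge1/2$ on a ball of radius $cN^{-D-1}$, which would give $\|x-z\|_1\ge cN^{-D(D+1)}$. Hence eventually $|u|<1$ and $\|u\|_1\le Ce^{-BN}$. Applying (18) again,

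$$\|\nabla u\|_\infty\le e^{-(B-o(1))N}.$$

The functions $Aw$ are bounded in $L^1$, so their Fourier coefficients are at most $C\min\{1,e^{\sigma^2(N^2-|n|^2)/2}\}$. Consequently $|\nabla Aw|_R\le e^{(R+o(1))N}$ for each fixed $R$. Consider the entire vector field

$$W=zF\,\nabla Aw+z\nabla F-F\nabla z,$$

which equals $zF\nabla u$ on $\mathbb T$. It is bounded by $e^{-(B-o(1))N}$ on $\mathbb T$ and by $e^{(R+o(1))N}$ on $S_R$. For $r<R$, the three lines theorem, applied on complex lines with real base point and direction, gives

$$|W|_r\le\exp\big([-B(1-r/R)+r+o(1)]N\big).$$

Fix $\rho<r<B$ and take $R$ large. Then $W\to0$ on $S_r$, so

$$zF\,\nabla Aw\to G\nabla z-z\nabla G\quad\text{uniformly on }S_r.$$

Every point of $S_r$ is the centre of a small complex disc in $S_r$ on whose boundary $zG$ does not vanish. The maximum principle on this disc and its small translates shows that $\nabla Aw$ is locally uniformly bounded in $S_r$. By Montel's theorem, a subsequence converges to a holomorphic vector field, which equals $\nabla\varphi$ on $\mathbb T$. Thus $\hat\varphi(n)=O(e^{-r'|n|})$ for every $r'<r$. This contradicts $r>\rho$. □

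**Theorem 4.3** Let (B1) hold and let the data be exact. For every $p\in[1,\infty]$,

$$\lim_{k\to\infty}\frac{\ln\|x_k-z\|_p}{\sqrt{\ln k}}=-\frac\rho\sigma.\tag{19}$$

If $D=1$ and $\rho<\infty$, then

$$\|x_k-z\|_1\asymp\frac{1}{\sqrt{\ln k}}\exp\Big(-\frac\rho\sigma\sqrt{\ln k}\Big).\tag{20}$$

**Proof:** By Lemmas 3.2 and 3.4, Proposition 4.2 applies to (8). Together with Proposition 4.1, it gives (19).

Let $D=1$ and $\rho<\infty$. Modulo $2\pi$, let $t_l\pm i\rho$, $1\le l\le L$, be the zeros and poles of $z/G$ nearest to the real axis, with orders $\kappa_l\in\mathbb Z\setminus\{0\}$. The function

$$\varphi(t)-\sum_{l=1}^L\kappa_l\ln\big[(1-e^{-\rho+i(t-t_l)})(1-e^{-\rho-i(t-t_l)})\big]$$

is bounded and holomorphic on some $S_R$ with $R>\rho$. So is $\varphi_k-\varphi=\ln(G/G_k)$, uniformly for large $k$. Therefore

$$\hat\varphi_k(n)=-\frac{e^{-\rho n}}{n}\sum_{l=1}^L\kappa_le^{-int_l}+O(e^{-Rn}),\qquad n\ge1.\tag{21}$$

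Put $N=N(k)$ and $E=e^{-\rho N}/N$. If $Av$ is the Fourier sum of $\varphi_k$ over $|n|\le N$, then $\|Av-\varphi_k\|_\infty\le CE$ and

$$\|v\|_y^2\le C+C\sum_{1\le n\le N}n^{-2}e^{\sigma^2n^2-2\rho n}\le CkE^2.$$

Now (16) and (4) give the upper bound in (20).

The Vandermonde matrix of the distinct numbers $e^{-it_l}$ is invertible. Hence the sum in (21) has modulus at least $c$ for one of any $L$ consecutive integers. Fix $b>\rho/\sigma^2$ and choose such an integer $n\in[N+b,N+b+L]$. Then

$$|\hat\varphi_k(n)|\ge cE,\qquad|\widehat{Aw_k}(n)|\le Ce^{-\sigma^2bN}=o(E).$$

By (8), $\|\ln(x_k/z)\|_1\ge cE$. Since $x_k\to z$ uniformly, the lower bound follows. □

## 5 Saturation under source conditions

Theorem 4.3 leaves room for a power rate only when $\rho=\infty$. We now exclude this case under (B2). The data are exact throughout this section.

**Lemma 5.1** Let $F$ be entire, with $F\ge1/C_0$ on $\mathbb T$ and $\ln|F|_R\le C_0(1+R^2)$ for all $R$. If $F$ has no zero in $S_R$, where $R\ge1$, then

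$$|\widehat{\ln F}(n)|\le CR^2e^{-R|n|},$$

with $C$ depending only on $C_0$. In particular, if $F$ is nonconstant, it has a zero.

**Proof:** For $|\eta|<R$, the function $t\mapsto\ln|F(t+i\eta)|$ has Fourier coefficients $\widehat{\ln F}(n)\cosh(n\cdot\eta)$. Its mean is at least $-\ln C_0$ and it is bounded above by $2C_0R^2$. Its $L^1$ norm is thus at most $CR^2$. For $n\neq0$, let $\eta\to Rn/|n|$. The last assertion follows as $R\to\infty$. □

By (3), the lemma applies to all $q_k$ with a common $C_0$.

**Lemma 5.2** Suppose that $z\in\mathcal H$ and that $z/(q_0\cdots q_k)$ is entire for every $k$. Then, for some $c_0>0$, there are infinitely many $k$ such that $q_k$ has no zero in $S_{c_0k}$.

**Proof:** For entire $F\not\equiv0$, consider the Ronkin function (cf. [8])

$$\mathcal N_F(\eta)=\int_{\mathbb T}\ln|F(t+i\eta)|\,dt.$$

It is convex, being a plurisubharmonic function of the imaginary part alone. Its Laplacian $\mu_F\ge0$ is a fixed multiple of the projection of the Riesz measure of $\ln|F|$ onto the $\eta$ variable. Up to a constant factor, $r^{1-D}\mu_F(B(\eta_0,r))$ is the left derivative of the spherical mean of $\mathcal N_F$ about $\eta_0$. This mean is convex in $r$, so that quantity is nondecreasing.

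Lelong's inequality [5] states that the Riesz measure of $\ln|F|$ gives mass at least $c_D>0$ to the unit ball about any zero of $F$. Hence, if $q_k$ has a zero in $S_R$ with imaginary part $\eta_0$, and $R\ge1$, then

$$\mu_{q_k}(B(0,2R))\ge\mu_{q_k}(B(\eta_0,R))\ge cR^{D-1}.$$

The spherical mean of $\mathcal N_z$ about $0$ is convex, nondecreasing and $O(1+r^2)$. Its derivative at $2R$ is $O(R)$, so $\mu_z(B(0,2R))\le CR^D$. By hypothesis $\sum_k\mu_{q_k}\le\mu_z$. Thus at most $CR$ multipliers have a zero in $S_R$.

Take $R=2c_0j$ with $2Cc_0<1$. For each large $j$, some $k\in[j,2j]$ has the required property. □

On $L^2(z\,dt)$, with norm $\|\cdot\|$, define

$$Kh=A\big(A(zh)/y\big).$$

Its quadratic form is $\int(A(zh))^2/y$. The operator is compact, self-adjoint, positive and injective, and $K1=1$. If $\langle z,h\rangle=0$, then $A(zh)=(1-m)\,a'*(zh)$, and the Cauchy–Schwarz inequality gives

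$$(A(zh))^2\le(1-m)\,y\cdot\big(a'*(zh^2)\big).$$

Hence $K\le1-m$ on the orthogonal complement of the constants.

**Lemma 5.3** Under the hypotheses of Lemma 5.2, put $h_k=q_k-1$. A subsequence of $h_k/\|h_k\|$ converges to a nonconstant real trigonometric polynomial $\psi$ with $K\psi=\lambda\psi$ for some $\lambda>0$.

**Proof:** Injectivity of $A$ and Lemma 3.3 give $h_k\ne0$. Also $\|h_k\|_\infty\to0$ and $\langle x_k,h_k\rangle=0$. Since $y_{k+1}-y_k=A(x_kh_k)$,

$$h_{k+1}=h_k-A\Big(\frac{y\,A(x_kh_k)}{y_ky_{k+1}}\Big).$$

By Theorem 4.3, $x_k\to z$ uniformly. Therefore

$$h_{k+1}=(I-K)h_k+o(\|h_k\|),\qquad\langle z,h_k\rangle=o(\|h_k\|).\tag{22}$$

It follows that $\|h_{k+1}\|\ge(m-o(1))\|h_k\|$, so $\|h_k\|\ge e^{-C_1k}$ for $k\ge1$.

For the indices supplied by Lemma 5.2, Lemma 5.1 bounds the Fourier coefficients of $(\ln q_k)/\|h_k\|$ by

$$Ck^2e^{C_1k-c_0k|n|}.$$

The part with $|n|>2C_1/c_0$ therefore tends to zero. Moreover $\ln q_k=h_k(1+o(1))$ uniformly. Hence a subsequence of $h_k/\|h_k\|$ converges to a trigonometric polynomial $\psi$ of norm one. By (22), $\langle z,\psi\rangle=0$, so $\psi$ is nonconstant.

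To identify $\psi$, we use the ratio argument from Poincaré's theorem on difference equations. Take $\theta\in(0,1)$ outside the spectrum of $K$. Let $P_-,P_+$ be the spectral projections below and above $\theta$, and put $a_k=\|P_-h_k\|$, $b_k=\|P_+h_k\|$. By (22), there are $\alpha>\beta\ge0$ with

$$a_{k+1}\ge\alpha a_k-o(a_k+b_k),\qquad b_{k+1}\le\beta b_k+o(a_k+b_k).$$

Suppose $P_-\psi\ne0$. Then $s_k=b_k/a_k\le B$ infinitely often, for some $B>0$. Whenever $s_k\le B$ and $k$ is large,

$$s_{k+1}\le(\beta/\alpha)s_k+o(1).$$

Thus $s_k$ eventually stays below $B$ and tends to zero, so $P_+\psi=0$. Any two distinct eigenvalues of $K$ are separated by such a $\theta$. Hence $\psi$ lies in a single eigenspace. □

**Lemma 5.4** Let $\psi$ be a real trigonometric polynomial with $K\psi=\lambda\psi$, $\lambda>0$. If $\hat\psi(n_0)\ne0$, then $n_0\cdot l$ is bounded on $\{l:\hat z(l)\ne0\}$.

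**Proof:** The trigonometric polynomial $Q=\lambda A^{-1}\psi$ has the same finite symmetric frequency set $\Lambda$ as $\psi$, and

$$Qy=A(z\psi).\tag{23}$$

Let $\Pi$ be the orthogonal projection onto the span of $\Lambda$, and let $H(\eta)=\max_{n\in\Lambda}n\cdot\eta$. Then $H(\eta)=H(\Pi\eta)\ge c|\Pi\eta|$. It suffices to show that $|\Pi l|$ is bounded on the support of $\hat z$.

Suppose otherwise. For $\kappa>0$, choose $l$ maximizing $|\hat z(l)|e^{\kappa|\Pi l|}$. A maximizer exists because $z$ is entire, and $|\Pi l|\to\infty$ as $\kappa\to\infty$. Put

$$\xi=\kappa\,\Pi l/|\Pi l|,\qquad\eta=\xi+\sigma^2l.$$

Then $H(\eta)=H(\xi)+\sigma^2H(l)$. Maximality and convexity of the norm give

$$|\hat z(l+v)|\le|\hat z(l)|e^{-\xi\cdot v},\qquad v\in\mathbb Z^D.\tag{24}$$

Define

$$U(v)=e^{\eta\cdot v}\frac{\hat y(l+v)}{\hat y(l)},\qquad V(n)=e^{\eta\cdot n-H(\eta)}\hat Q(n).$$

By (24), $|U(v)|\le e^{-\sigma^2|v|^2/2}$, and $U(0)=1$. The sequence $V$ is supported in $\Lambda$, and its largest modulus is bounded above and away from zero. Taking the Fourier coefficient of (23) at $l+v$ yields

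$$(V*U)(v)=e^{\xi\cdot v-H(\eta)-\sigma^2|v|^2/2}\sum_{n\in\Lambda}\hat\psi(n)\frac{\hat z(l+v-n)}{\hat z(l)}.$$

By (24), its modulus is at most $Ce^{H(\xi)-H(\eta)}=Ce^{-\sigma^2H(l)}$, which tends to zero.

Along a subsequence, $U$ and $V$ converge to the Fourier coefficients of two nonzero entire functions whose product vanishes. This is impossible. □

We can now prove the main result.

**Theorem 5.5** Under (B1) and (B2), one has $\rho<\infty$. Consequently, for exact data and every $p\in[1,\infty]$,

$$\|x_k-z\|_p=\exp\Big(-\Big(\frac\rho\sigma+o(1)\Big)\sqrt{\ln k}\Big),$$

and $k^\nu\|x_k-z\|_1\to\infty$ for every $\nu>0$. If $D=1$, then (20) holds.

**Proof:** Suppose $\rho=\infty$. Then $z=Ge^\varphi$ on $\mathbb C^D$, so $z/(q_0\cdots q_k)$ is entire for every $k$. The multiplier $q_0=A^2z$ is nonconstant and has a zero by Lemma 5.1. Hence $z$ has a zero. This excludes $\ln z\in\mathcal H$, so $z\in\mathcal H$.

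Take $\psi$ from Lemma 5.3 and $n_0\ne0$ with $\hat\psi(n_0)\ne0$. By Lemma 5.4, for every $t\in\mathbb T$ the function $s\mapsto z(t+sn_0)$ is a nonzero trigonometric polynomial. It has finitely many zeros in $\mathbb C/2\pi\mathbb Z$, counted with multiplicity.

On the other hand, $\hat q_k(n_0)\ne0$ for infinitely many $k$. For each of these, the real analytic function $n_0\cdot\nabla q_k$ is nonzero almost everywhere. We can therefore choose $t$ such that infinitely many of the functions $s\mapsto q_k(t+sn_0)$ are nonconstant. Each has a zero, by Lemma 5.1 in dimension one. Every finite product of them divides $z(t+sn_0)$, a contradiction.

The remaining assertions follow from Theorem 4.3. □

**Corollary 5.6** Let $z$ be any continuous, positive, nonconstant density on $\mathbb T$. With exact data and initial guess $1$, the EM iteration and the Landweber iteration $u_{k+1}=u_k+A(y-Au_k)$ cannot both converge to $z$ at a power rate in $L^1$.

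**Proof:** For $n\ne0$, the Landweber error has Fourier coefficient $(1-e^{-\sigma^2|n|^2})^k\hat z(n)$. If that error is $O(k^{-\nu})$, the choice $k=\lceil e^{\sigma^2|n|^2}\rceil$ shows that $z\in\mathcal H$. Theorem 5.5 then applies. □

**Remark 5.7** The radius $\rho$ can sometimes be computed explicitly. By (3), (4) and (6),

$$|q_k-1|_R\le\frac Mm\,e^{R^2/(2\sigma^2)}\sqrt{2d(y,1)}.$$

If the right side is less than one, $G$ has no zero in $S_R$. If $z$ has a zero there, $\rho$ is the smallest value of $|\operatorname{Im}\zeta|$ among the zeros of $z$.

For $D=1$, $\sigma=R=2$ and $z=1+\frac12\cos t$, we have $M/m<2$ and $\sqrt{2d(y,1)}\le\sqrt2\,\|y-1\|_2=e^{-2}/2$. The bound is less than $0.3$. The zeros of $z$ are $\pi\pm i\ln(2+\sqrt3)$, so $\rho=\ln(2+\sqrt3)$. This proves (2).

## 6 The case of noisy data: stopping rules

For fixed $\tau>1$, the discrepancy rule of [10] is

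$$k_*=\min\{k:d(y^\delta,Ax_k^\delta)\le\tau\gamma\delta\}.$$

Its asymptotic behaviour turns out to be the same for all admissible noise.

**Theorem 6.1** Let (B1)–(B3) hold. For every choice of data $y^\delta$ and every $p\in[1,\infty]$, as $\delta\to0^+$,

$$k_*=\delta^{-1+o(1)},\qquad\|x_{k_*}^\delta-z\|_p=\exp\Big(-\Big(\frac\rho\sigma+o(1)\Big)\sqrt{\ln\frac1\delta}\Big).$$

**Proof:** By (7),

$$d_j-d_{j+1}\ge(\tau-1)\gamma\delta\qquad(j<k_*),\tag{25}$$

so $k_*$ is finite. For fixed $j$, we have $d(y^\delta,y_j)\to d(y,y_j^0)>0$ by Lemma 3.3. Hence $k_*\to\infty$. Summing (25) from $j$ gives

$$(k_*-j)(\tau-1)\gamma\delta\le d_j\to d_j^0.$$

As $j$ is arbitrary, $k_*\delta\to0$. Thus (15) holds, and Proposition 4.2 gives

$$\|x_{k_*}^\delta-z\|_1\ge e^{-(\rho+o(1))N(k_*)}.\tag{26}$$

Fix $\theta\in(0,1)$ and suppose that $k_*\le\delta^{-1+\theta}$ along a sequence. By (13), $\varepsilon_{k_*}\le C\sqrt\delta$. Apply (12) with $v=v_L$ from Lemma 3.4 and $L=(1-\theta/4)N(1/\delta)$. For every $0<r<\rho$,

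$$\|x_{k_*}^\delta-z\|_1^2\le C_r\big(\delta^{\theta/8}+e^{-2r(1-\theta/4)N(1/\delta)}\big).$$

But $N(k_*)\le(1-\theta/2)N(1/\delta)$. For $r$ close to $\rho<\infty$, this contradicts (26). Hence $k_*=\delta^{-1+o(1)}$ and $N(k_*)\sim N(1/\delta)$.

Finally, let $k=\lfloor\delta^{-1+\theta}\rfloor$. Eventually $k\le k_*$, and (25) and Proposition 4.1 give $d_{k_*}\le d_k=O(e^{-2rN(k)})$. Since $\theta>0$ and $r<\rho$ are arbitrary, Proposition 4.2 ii) supplies the upper bound in $L^\infty$ matching (26). □

The next bound applies to every stopping rule, including one that knows $z$.

**Theorem 6.2** Let (B1) and (B2) hold. There are smooth data $y^\delta$ satisfying (B3) such that, as $\delta\to0^+$,

$$\inf_{k\ge0}\|x_k^\delta-z\|_1\ge\exp\Big(-\Big(\frac{\sqrt2\,\rho}{\sigma}+o(1)\Big)\sqrt{\ln\frac1\delta}\Big).$$

**Proof:** Put $N=N(\delta^{-2})$ and $L=\lceil N\rceil$, and define

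$$z^\delta=z+L^{-1}\cos(Lt_1),\qquad y^\delta=Az^\delta=y+\beta\cos(Lt_1),\qquad\beta=L^{-1}e^{-\sigma^2L^2/2}.$$

Then $\beta\le\delta$ and $z^\delta\to z$ uniformly. For small $\delta$ we have $z^\delta\in\Delta$, so (B3) holds.

If the assertion fails, there are $B>\rho$ and a sequence of pairs $(\delta,k)$ with $\delta\to0$ and

$$\|x_k^\delta-z\|_1\le e^{-BN}.\tag{27}$$

By Lemma 3.3, $k\to\infty$. By (27), the Fourier coefficient of $y^\delta-Ax_k^\delta$ at $(L,0,\dots,0)$ eventually has modulus at least $\beta/4$. Our iterates are the exact-data iterates for the solution $z^\delta$. Therefore (6) gives

$$ck\beta^2\le k\,d(y^\delta,Ax_k^\delta)\le d(z^\delta,1)\le C,$$

and so $N(k)\le(1+o(1))N$.

Apply Lemma 3.2 with $z^\delta,y^\delta$ as the exact solution and data. It gives $x_k^\delta=F\exp(Aw)$ with $\|w\|_1\le C\sqrt k$ and $\|\ln x_k^\delta\|_1\le C$, uniformly in $\delta$. For each fixed $j$, the $j$-th factor of $F$ tends to the $j$-th factor of $G$ on every $S_R$. By (9) and (10), the product of the factors with index at least $j$ differs from $1$ on $S_R$ by at most

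$$C_R\,d(z^\delta,x_j^\delta)\to C_R\,d_j^0.$$

Since $d_j^0\to0$, we conclude that $F\to G$ uniformly on every $S_R$. Proposition 4.2 now gives $\|x_k^\delta-z\|_1\ge e^{-(\rho+o(1))N}$, contradicting (27). □

**Remark 6.3** This slow rate is a property of the algorithm. If $z\in\mathcal H$, Fourier inversion truncated at $|n|\le L$ has error at most $C(\delta L^De^{\sigma^2L^2/2}+e^{-cL^2})$ for the same data. With $L=N(1/\delta)$, this is bounded by a positive power of $\delta$.

## 7 Conclusions

For periodic Gaussian deconvolution with a constant initial guess, the EM algorithm attains no power rate at any positive nonconstant solution for which $z$ or $\ln z$ satisfies a Hölder source condition. Its rate is set by the nearest complex zeros at which $z$ and the product of the multipliers disagree. For each such solution, the exponent in the bound $k_*=O(\delta^{-1})$ of [10] is sharp, and no stopping rule gives a worst-case Hölder rate in $\delta$.

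We have not determined whether the factor $\sqrt2$ in Theorem 6.2 can be attained. Nonperiodic problems and solutions with real zeros also lie outside the present analysis.
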